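# Gains from Trade in Prosumer Markets: A Tight Guarantee for Scalar-Parameterized Two-Way Bids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markets with fixed buyers and sellers typically have equilibria in which nobody trades. A prosumer can take either side, and a single scalar bid commits it to both. In this paper, we show that this commitment secures a constant fraction of the first-best gains from trade at every equilibrium. Suppose that the operator knows each prosumer's demand curve up to a private price shift, that the curve has diminishing slope on each side of zero trade, and that import and export capabilities differ by a factor of at most $\kappa$. We propose charging the average of the pay-as-bid and Vickrey–Clarke–Groves payments. In a pool, a radial network or a transport network, this rule runs no deficit and obtains at least $1/(2+\kappa)$ of the first-best gains, counting any operator surplus. This is one third in the symmetric case. The bound holds for any number of prosumers, any correlation of their values, and all Bayes–Nash and coarse equilibria. For coarse equilibria the constant is optimal: no prior-free continuous mechanism with compact message sets, no deficit and a loss-free bid for every type has a better worst case. For constant marginal values and trades that require up to $r$ parties, as in meshed grids, the optimal constant is $1/(r+(r-1)\kappa)$.

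## I. Introduction

Mechanisms for a divisible resource are judged by how little the participants must communicate and by how much welfare survives their strategic behavior. For the proportional mechanism, which asks each buyer for one number, [1] showed that Nash equilibria retain three quarters of the optimal welfare. Scalar mechanisms related to the Vickrey–Clarke–Groves (VCG) class were shown in [2], [3] to have efficient Nash equilibria. These results concern a resource sold to buyers under complete information. An exchange is harder: it must finance itself, and it should be credited only with the welfare that it adds to autarky, the *gains from trade*.

### A. Bidding strategy: scalar-parameterized functions

Supply functions indexed by one scalar were analyzed in [4], placed on power networks in [5], and combined with demand functions in [6]. Our starting point is [7], where each prosumer submits one scalar that covers both consumption and supply. That paper studied the Nash equilibrium of a uniform-price market and left two questions open: how to bound the welfare loss, and how to let prosumers bid supply and demand separately.

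We find that the restriction behind the second question is what makes a guarantee possible. A prosumer with one two-way bid cannot refuse to buy without offering to sell. That restricting messages can remove bad equilibria was observed for auctions in [8].

### B. Prosumer markets: gains from trade and partnerships

With fixed roles and private information, efficient trade cannot finance itself [9]. A constant fraction of the first-best gains was obtained in [10]. Recent work gives $1/e$ for offering mechanisms in matching markets [11], and a tight $1/2$ for the best Bayesian mechanism in additive markets; see [12] and its references. These results assume independent types and concern a designated equilibrium. Worst-case *sequential* equilibria of bilateral offers were bounded in [13] under distributional conditions. As that paper notes, without such a refinement there are no-trade equilibria. Prior-free truthful double auctions [14], [15] have guarantees that vanish in thin markets.

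When either party may end up buying, [16] showed that efficient trade is possible for independent, identically distributed values and nearly equal shares. Minimax-regret bidding in such partnerships was studied in [17]. We know of no earlier constant bound on gains from trade that holds without a prior, under arbitrary correlation, and at all equilibria.

### C. Mechanism design objectives and contributions

We seek a mechanism that takes one number from each prosumer, needs no subsidy, lets every prosumer avoid a loss, and has the best possible worst-case gains from trade. Three public parameters describe a market:

- $\kappa\ge1$ bounds the asymmetry between importing and exporting.
- $\gamma\ge1$ bounds the operator's uncertainty about the curvature of the utilities.
- $r\ge2$ is the number of parties that an elementary trade may require.

Under Assumptions 1–3 below, Theorem 2 guarantees the following fractions of the first-best gains at every coarse equilibrium.

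| Market | Guarantee | Best possible (Theorem 3) |
|---|---|---|
| Concave utilities, $r=2$ | $\dfrac{1}{\gamma(2+\kappa)}$ | Yes, when $\gamma=1$ |
| Constant marginal values, any $r$ | $\dfrac{1}{r+(r-1)\kappa}$ | Yes |
| Concave utilities, $r>2$ | $\dfrac{1}{\gamma(r+(r-1)^2\kappa)}$ | Not claimed |

We keep scalar function bidding and market clearing, but replace the uniform price, which can lose all the gains (Section V). Our payment hands out a fraction of the VCG discount, an idea used in [18] to balance exchange budgets. For two prosumers with constant marginal values it is the split-the-difference rule of [19]. The analysis is a smoothness argument [20] with deviations that depend only on the deviator's own type, as in [21]. Sums of marginal contributions were used in [22] to bound welfare in one-sided Walrasian mechanisms. The impossibility proof starts from the duality between coarse equilibria and smoothness inequalities [23].

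Section II presents the model and the mechanism. Section III treats truthful bidding and the budget. Section IV gives the guarantee and its optimality. Section V works through examples, and Section VI concludes.

## II. Bidding Mechanism and Market Model

Let $\mathcal N=\{1,\dots,N\}$ be the prosumers. Prosumer $i$ imports $q_i$, which is negative when it supplies. It has a private concave utility $S_i$, normalized so that $S_i(0)=0$. The gains from trade are
$$G(q)=\sum_i S_i(q_i).$$
Payments do not enter $G$, so it includes any surplus kept by the operator. The network can deliver the trades in a compact convex set $X\subset\{q:\sum_iq_i=0\}$ with $0\in X$.

Each prosumer has a public response curve $D_i$. It bids a scalar $\theta_i$, which selects the demand function
$$Q_i(\theta_i,p)=D_i(\theta_i-p).\tag{1}$$
It thus offers to buy at prices below $\theta_i$ and to sell at prices above $\theta_i$.

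**Assumption 1.** The functions $x\mapsto D_i(x)$ and $x\mapsto-D_i(-x)$ are positive and concave on $(0,\infty)$, and hence nondecreasing. For some $\kappa\ge1$, we have $-X\subseteq\kappa X$ and $|D_i(-x)|\le\kappa|D_i(x)|$ for all $i$ and $x\ne0$.

We read $D_i(0)$ as the interval $[D_i(0^-),D_i(0^+)]$. Define
$$\Pi_i(x)=\int_0^xD_i(\xi)\,d\xi,\qquad C_i(q)=\sup_x\{xq-\Pi_i(x)\}.$$
Both functions are convex, nonnegative and zero at zero, and $C_i$ is finite near zero. The bid (1) is the demand of a prosumer with utility $\theta_iq-C_i(q)$. The quantities with $C_i(q)<\infty$ are those within the prosumer's limits.

With export limit $s_i>0$ and import limit $d_i>0$, there are two basic examples:

- The *step curve* equals $d_i$ for $x>0$ and $-s_i$ for $x<0$. Here $C_i=0$ on $[-s_i,d_i]$, so the marginal value is constant.
- The *clipped line* is $x/L_i$ truncated to $[-s_i,d_i]$. Here $C_i(q)=L_iq^2/2$ on $[-s_i,d_i]$.

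Both satisfy Assumption 1 when $\kappa\ge\max\{d_i/s_i,s_i/d_i\}$. Different prosumers may have curves of different shapes and sizes.

**Assumption 2.** For some $\gamma\ge1$, every prosumer has a private value $v_i\in\mathbb R$ such that
$$v_iq-C_i(q)\le S_i(q)\le v_iq-C_i(q)/\gamma\quad\text{whenever }C_i(q)<\infty.\tag{2}$$

If $\gamma=1$, the true demand belongs to the family (1). If $\gamma>1$, the shape of $S_i$ is private as well. The first-best gains are
$$\mathrm{OPT}=\sup\{G(q):q\in X,\ C_i(q_i)<\infty\text{ for all }i\}.$$

**Assumption 3.** There is an integer $r$ with $2\le r\le N$ such that, for all $q,z\in X$, the difference $z-q$ is a finite sum of vectors $e^k$ with the following properties. Each $e^k$ has at most $r$ nonzero entries. Each nonzero entry $e^k_j$ has the sign of $z_j-q_j$. Adding any subcollection of the $e^k$ to $q$ gives a point of $X$.

**Lemma 1.** *Assumption 3 holds:*

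1. *with $r=N$ for every $X$;*
2. *with $r=2$ if $X$ is the set of imports deliverable by flows in a graph with interval limits on its lines (a transport network);*
3. *with $r=\min\{N,\ell+2\}$ if $X$ is defined by balance, bounds on each $q_i$, and bounds on $\ell$ linear functions of $q$.*

Appendix A proves the lemma. Case 2 includes radial power networks and pools, which are stars. Case 3 is the DC power flow model with $\ell$ monitored lines.

Given the bids $\theta$, the operator chooses a maximizer $q(\theta)$ in
$$W(\theta)=\max_{q\in X}F_\theta(q),\qquad F_\theta(q)=\sum_i\big[\theta_iq_i-C_i(q_i)\big],\tag{3}$$
using any fixed measurable tie-breaking rule. When no network limit binds, this means clearing the curves (1) at a common price.

Let $W_{-i}(\theta)$ be the same maximum under the additional constraint $q_i=0$. It does not depend on $\theta_i$. We propose the payment
$$t_i(\theta)=\theta_iq_i(\theta)-C_i(q_i(\theta))-\frac1r\big[W(\theta)-W_{-i}(\theta)\big].\tag{4}$$
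This puts weight $1/r$ on the VCG payment and the remaining weight on pay-as-bid. The payoff of prosumer $i$ is $u_i(\theta)=S_i(q_i(\theta))-t_i(\theta)$.

## III. Truthful Bidding and Budget Balance

In this section, we show that the mechanism needs no subsidy and that the bid $\theta_i=v_i$ protects a prosumer from loss. One exchange argument controls both the budget and the effect of unilateral deviations.

**Lemma 2.** *Suppose Assumptions 1 and 3 hold. Let $\theta,v\in\mathbb R^N$ and $w=\theta+(v-\theta)/r$. Then*
$$\sum_i\big[W(\theta)-W_{-i}(\theta)\big]\le rW(\theta),\tag{5}$$
$$\sum_i\big[W(v_i,\theta_{-i})-W(\theta)\big]\ge r\big[W(w)-W(\theta)\big].\tag{6}$$

**Theorem 1.** *Suppose Assumptions 1–3 hold. At every bid profile $\sum_it_i(\theta)\ge0$, with equality if $N=2$. Moreover, $u_i(v_i,\theta_{-i})\ge0$ for all $i$ and $\theta_{-i}$, and*
$$\mathrm{OPT}/\gamma\le W(v)\le G(q(v)).\tag{7}$$
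*In particular, truthful bids give an efficient allocation when $\gamma=1$.*

See Appendices B and C for the proofs. Truthful bidding is generally not an equilibrium. Below it serves only as an alternative available to each prosumer.

## IV. Strategic Prosumers and Equilibrium Gains from Trade

Consider any joint distribution of utilities and bids for which the expectations below are finite. It is a *coarse equilibrium* if no prosumer gains in expectation by replacing its bid with a function of its own type $(S_i,v_i)$.

This notion includes pure, mixed and correlated equilibria. It also includes every Bayes–Nash equilibrium, for every common prior and every information structure in which prosumers know their own types. Such equilibria exist, by Nash's theorem, when types and bids are restricted to finite sets. Our guarantee allows any restriction of the bids that leaves $v_i$ available.

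Define the total regret against truthful bidding by
$$\mathrm{Reg}=\sum_i\mathbb E\big[u_i(v_i,\theta_{-i})-u_i(\theta)\big].$$
Every coarse equilibrium has $\mathrm{Reg}\le0$. By (6), its expected gains are then at least $\mathbb E\,W(w)$. This quantity can be small, since bids pointing against the true values can cancel them in $w$. Because bids are two-way, however, such bids cause trades in the wrong direction, and those trades reduce the same gains. The next lemma quantifies this.

**Lemma 3.** *Suppose Assumption 1 holds and $r\ge2$. Let $\eta=\kappa$ if all curves are step curves, and $\eta=(r-1)\kappa$ otherwise. For all $\theta,v$ and $w=\theta+(v-\theta)/r$,*
$$r(1+\eta)\,W(w)\ge W(v)+\eta\;v\cdot q(\theta).\tag{8}$$

Appendix D proves the lemma, which leads to our main guarantee.

**Theorem 2.** *Suppose Assumptions 1–3 hold, and let $\eta$ be as in Lemma 3. For every joint distribution of utilities and bids,*
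$$\big(r+(r-1)\eta\big)\,\mathbb E\,G(q(\theta))\ \ge\ \frac{\mathbb E\,\mathrm{OPT}}{\gamma}-r(1+\eta)\,\mathrm{Reg}.\tag{9}$$
*In particular, if $r=2$, every coarse equilibrium satisfies*
$$\mathbb E\,G\ \ge\ \frac{\mathbb E\,\mathrm{OPT}}{\gamma(2+\kappa)}.$$

The proof is in Appendix E. Inequality (9) also applies to the empirical distribution of a repeated market whose utilities change arbitrarily over time. If the average regret against truthful bidding vanishes, the average gains meet the same bound in the limit. The bids need not converge.

The operator's surplus can be returned by the random exclusion device of [24]. After the bids arrive, draw a prosumer $k$ uniformly. Run the mechanism on $X\cap\{q_k=0\}$, ignoring $\theta_k$, and pay the surplus to $k$.

**Corollary 1.** *Under Assumptions 1–3, this variant is exactly budget balanced, and truthful bidding never gives a negative payoff. Every coarse equilibrium satisfies*
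$$\mathbb E\,G\ge\Big(1-\frac rN\Big)\frac{\mathbb E\,\mathrm{OPT}}{\gamma\,(r+(r-1)\eta)}.$$

We next ask whether richer bids or other payments could improve Theorem 2. Fix a market with a finite set of possible values. A general mechanism maps messages to possibly random feasible trades and payments. Call it *admissible* if:

- the message sets are compact metric spaces, on which expected trades and payments are continuous;
- the expected total payment is nonnegative at every message profile;
- every type has a possibly mixed message with nonnegative expected payoff against all messages of the others.

The first condition allows any finite message sets. The mechanism may depend on the market and on the set of values, but not on their distribution. Coarse equilibria are defined as before, with messages in place of bids.

**Theorem 3.** *Let $r\ge2$, $\kappa\ge1$ and $\rho>1/(r+(r-1)\kappa)$. There is a market with $r$ prosumers and step curves, satisfying Assumptions 1–3 with $\gamma=1$, and an integer $n$ with the following property. If values lie in $\{1,\dots,n\}$, every admissible mechanism has a coarse equilibrium, for some distribution of values, with $\mathbb E\,G<\rho\,\mathbb E\,\mathrm{OPT}$.*

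Appendix F contains the proof. With bids restricted to $\{1,\dots,n\}$, mechanism (3)–(4) is admissible. Theorems 2 and 3 therefore determine the best worst-case guarantee exactly in the first two rows of the table, with $\gamma=1$.

## V. Case Study

We first apply the guarantee to the market of [7]. We then examine three small markets that explain the design.

**A pool with a supply limit.** In [7], utilities are smooth and strictly concave, and the constraints are balance and $q_i\ge-s_{\max}$. Suppose the values $v_i=S_i'(0)$ lie in an interval of length $B$. For $\mu>0$, put $d=\max\{s_{\max},B/\mu\}$, and suppose $\mu\le-S_i''\le L$ on $[-s_{\max},d]$.

No efficient allocation has $q_i>d$. Otherwise, for any seller $j$,
$$S_i'(q_i)<v_i-\mu d\le v_j\le S_j'(q_j),$$
and reducing their trade would raise welfare. The import limit $d$ therefore leaves the first best unchanged.

Use the clipped line with slope $1/L$ on $[-s_{\max},d]$. Then (2) holds with $\gamma=L/\mu$, and every coarse equilibrium obtains at least the fraction
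$$\frac{\mu}{L\,(2+d/s_{\max})}$$
of the first-best gains, independently of $N$.

**An equilibrium that attains the bound.** Take two prosumers with step curves, $q_1=-q_2\in[-1,\kappa]$ and $v=(1,0)$. By (4), they trade at the price $(\theta_1+\theta_2)/2$. Break ties in favor of $q_1=\kappa$. Let private signals recommend the bids $(0,1)$, $(0,0)$ and $(1,1)$ with probabilities proportional to $\kappa$, $1$ and $1$.

If prosumer 1 is told to bid $0$ and bids $b\in[0,1]$, its weighted payoff is
$$-\kappa(1-b)/2+\kappa(1-b/2)=\kappa/2.$$
Bids outside $[0,1]$ give less. If it is told to bid $1$, it faces a bid equal to its own value and cannot gain. The same reasoning applies to prosumer 2.

This is therefore a Bayes–Nash equilibrium. It has $\mathbb E\,G=\kappa/(2+\kappa)$, while $\mathrm{OPT}=\kappa$.

**Uniform pricing.** Take three prosumers with step curves on $[-1,1]$, and settle all trades at the clearing price. A prosumer can buy only at the higher of the other two bids, and sell only at the lower. For $v=(2,3,2)$, the bids $(3,2,1)$ are thus a Nash equilibrium. They give $G=0$, although $\mathrm{OPT}=1$. Under (4), every coarse equilibrium of this market has $\mathbb E\,G\ge1/3$.

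**Separate supply and demand bids.** Suppose each prosumer may offer zero supply and zero demand, and there are no payments without trade. Then it is a Nash equilibrium for all of them to do so. A bidding language with this freedom has no positive guarantee over all equilibria.

## VI. Conclusion and Future Directions

We have shown that, under Assumptions 1–3, one two-way scalar bid per prosumer and a mixture of pay-as-bid and VCG payments secure a fixed fraction of the gains from trade. The guarantee requires no subsidy, prior or equilibrium selection. It is optimal among admissible mechanisms when $r=2$ and the curve shapes are known, and for every $r$ when marginal values are constant.

Three questions remain. We do not know the optimal dependence on $\gamma$, or the optimal constant for curved utilities when $r>2$. Theorem 3 concerns coarse equilibria, so another mechanism may do better if only Bayes–Nash equilibria count. Finally, the worst case is a thin market, and it would be useful to combine our guarantee with vanishing loss in thick markets.

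## References

[1] R. Johari and J. N. Tsitsiklis, "Efficiency loss in a network resource allocation game," *Math. Oper. Res.*, 2004.

[2] R. Maheswaran and T. Başar, "Efficient signal proportional allocation (ESPA) mechanisms: Decentralized social welfare maximization for divisible resources," *IEEE J. Sel. Areas Commun.*, 2006.

[3] R. Johari and J. N. Tsitsiklis, "Efficiency of scalar-parameterized mechanisms," *Oper. Res.*, 2009.

[4] R. Johari and J. N. Tsitsiklis, "Parameterized supply function bidding: Equilibrium and efficiency," *Oper. Res.*, 2011.

[5] W. Lin and E. Bitar, "A structural characterization of market power in electric power networks," *IEEE Trans. Netw. Sci. Eng.*, 2019.

[6] M. Ndrio, K. Alshehri, and S. Bose, "A scalar-parameterized mechanism for two-sided markets," *IFAC-PapersOnLine*, 2020.

[7] A. Alawad, M. A. uz Zaman, K. Alshehri, and T. Başar, "Prosumers participation in markets: A scalar-parameterized function bidding approach," arXiv:2309.15423, 2023.

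[8] P. Milgrom, "Simplified mechanisms with an application to sponsored-search auctions," *Games Econ. Behav.*, 2010.

[9] R. Myerson and M. Satterthwaite, "Efficient mechanisms for bilateral trading," *J. Econ. Theory*, 1983.

[10] Y. Deng, J. Mao, B. Sivan, and K. Wang, "Approximately efficient bilateral trade," *STOC*, 2022.

[11] X. Bei, W. Wu, and S. Zhou, "The power of simple mechanisms: A tight $e$-approximation for gains from trade in matching markets," arXiv:2609.37997, 2026.

[12] D. Bergemann, Y. Cai, K. Wang, J. Wu, and R. Xu, "Second-best trade is half efficient in multidimensional markets," arXiv:2611.14489, 2026.

[13] N. Durvasula and T. Roughgarden, "The price of anarchy in markets for lemons," arXiv:2611.14858, 2026.

[14] R. P. McAfee, "A dominant strategy double auction," *J. Econ. Theory*, 1992.

[15] E. Segal-Halevi, A. Hassidim, and Y. Aumann, "MUDA: A truthful multi-unit double-auction mechanism," arXiv:1712.06848, 2017.

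[16] P. Cramton, R. Gibbons, and P. Klemperer, "Dissolving a partnership efficiently," *Econometrica*, 1987.

[17] S. Athanassoglou, S. J. Brams, and J. Sethuraman, "Minimizing regret when dissolving a partnership," MPRA Paper 12776, 2008.

[18] D. Parkes, J. Kalagnanam, and M. Eso, "Achieving budget-balance with Vickrey-based payment schemes in exchanges," *IJCAI*, 2001.

[19] K. Chatterjee and W. Samuelson, "Bargaining under incomplete information," *Oper. Res.*, 1983.

[20] T. Roughgarden, "Intrinsic robustness of the price of anarchy," *J. ACM*, 2015.

[21] B. Lucier and R. Paes Leme, "GSP auctions with correlated types," *ACM EC*, 2011.

[22] M. Babaioff, B. Lucier, N. Nisan, and R. Paes Leme, "On the efficiency of the Walrasian mechanism," *ACM EC*, 2014.

[23] U. Nadav and T. Roughgarden, "The limits of smoothness: A primal-dual framework for price of anarchy bounds," *WINE*, 2010.

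[24] B. Faltings, "A budget-balanced, incentive-compatible scheme for social choice," *Agent-Mediated Electronic Commerce VI*, 2004.

[25] R. T. Rockafellar, "The elementary vectors of a subspace of $\mathbb R^N$," in *Combinatorial Mathematics and Its Applications*, 1969.

[26] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.

[27] B. L. van der Waerden, "Beweis einer Baudetschen Vermutung," *Nieuw Arch. Wisk.*, 1927.

## Appendix A: Proof of Lemma 1

In case 1, use the single vector $z-q$.

In case 2, attach each prosumer to the graph by its own line. Let $f$ and $f'$ be feasible flows delivering $q$ and $z$. Decompose $f'-f$ into paths and cycles that follow its direction on every line. Each path runs from a prosumer with $z_j<q_j$ to one with $z_j>q_j$. Let $e^k$ be the change in imports caused by path $k$. Adding any subcollection of the paths to $f$ leaves every line flow between its values in $f$ and $f'$, so the result is feasible.

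In case 3, let $Hq$ list the $\ell$ linear functions. The subspace $\{(e,He):\sum_ie_i=0\}$ has codimension $\ell+1$ in $\mathbb R^{N+\ell}$. Every vector of a subspace is a sum of vectors of that subspace that have minimal support and whose nonzero entries agree with it in sign [25]. A minimal support is a minimal dependent set of columns of a matrix of rank $\ell+1$, so it has at most $\ell+2$ elements. Apply this to $(z-q,H(z-q))$. Adding any subcollection keeps every constrained quantity between its values at $q$ and $z$. ∎

## Appendix B: Proof of Lemma 2

Let $q=q(\theta)$, and take any $z\in X$ with $F_\theta(z)$ finite. Write $z-q=\sum_ke^k$ as in Assumption 3. For each $k$, choose a set $I_k$ of exactly $r$ prosumers containing the support of $e^k$. Put
$$y^i=q+\sum_{k:\,i\in I_k}e^k.$$
Then $y^i\in X$, $y^i_i=z_i$, and $\sum_i(y^i-q)=r(z-q)$.

Each $y^i_j$ lies between $q_j$ and $z_j$. On that interval the concave function $\xi\mapsto\theta_j\xi-C_j(\xi)$ lies above its chord. Summing these chord inequalities over $i$ and $j$ gives
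$$\sum_i\big[F_\theta(y^i)-W(\theta)\big]\ge r\big[F_\theta(z)-W(\theta)\big].\tag{10}$$

First take $z=0$. Then $F_\theta(z)=0$ and $W_{-i}(\theta)\ge F_\theta(y^i)$, so (10) gives (5).

Next take $z=q(w)$. We have $W(v_i,\theta_{-i})\ge F_\theta(y^i)+(v_i-\theta_i)z_i$. By (10), the left side of (6) is at least
$$rF_\theta(z)+(v-\theta)\cdot z-rW(\theta)=r\big[W(w)-W(\theta)\big].\qquad∎$$

## Appendix C: Proof of Theorem 1

Summing (4) gives
$$\sum_it_i=W(\theta)-\frac1r\sum_i\big[W(\theta)-W_{-i}(\theta)\big],$$
which is nonnegative by (5). If $N=2$, then $r=2$ and both $W_{-i}$ vanish, so the sum is zero.

By (4) and the left inequality of (2),
$$u_i(v_i,\theta_{-i})\ge\frac1r\big[W(v_i,\theta_{-i})-W_{-i}(\theta)\big]\ge0.\tag{11}$$
The left inequality of (2) also gives $W(v)\le G(q(v))$.

For $\lambda\ge1$ and $x\neq0$, Assumption 1 implies $|D_i(\lambda x)|\le\lambda|D_i(x)|$. Integrating this inequality yields
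$$\Pi_i(\lambda x)\le\lambda^2\Pi_i(x),\qquad xD_i(x)\le2\Pi_i(x).\tag{12}$$
Consequently,
$$C_i(\xi/\gamma)\le\sup_x\{x\xi/\gamma-\Pi_i(\gamma x)/\gamma^2\}=C_i(\xi)/\gamma^2.$$
For any feasible $z$ we have $z/\gamma\in X$, so
$$W(v)\ge F_v(z/\gamma)\ge\frac1\gamma\sum_i\big[v_iz_i-C_i(z_i)/\gamma\big]\ge\frac{G(z)}\gamma.$$
Taking the supremum over $z$ proves (7). ∎

## Appendix D: Proof of Lemma 3

Put $k=r-1$. Say that a finite convex function $\Phi$ has property (13) if
$$r(1+\eta)\,\Phi(c)\ge\Phi(a)+\eta\,a\cdot q\quad\text{for all }a,\ b,\ q\in\partial\Phi(b),\text{ where }c=\frac{a+kb}{r}.\tag{13}$$
We establish this property for the network and for each prosumer, and then combine the inequalities through nodal prices.

**The network and step curves.** Let $\Phi$ be the support function of a compact convex set containing zero, with $\Phi(-b)\le\kappa\Phi(b)$ for all $b$. Subadditivity gives
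$$r\Phi(c)=\Phi(a+kb)\ge\Phi(a)-k\kappa\,\Phi(b).$$
A subgradient $q$ at $b$ belongs to the set and satisfies $b\cdot q=\Phi(b)$. Hence also
$$r\Phi(c)\ge a\cdot q+k\,\Phi(b).$$
Add $\eta$ times the second inequality to the first. Since $\eta\ge\kappa$ and $\Phi\ge0$, this proves (13). It covers the support function $\Omega$ of $X$, and $\Pi_i$ for a step curve.

**General curves.** Now let $\eta=k\kappa$, and omit the index $i$. Assumption 1 is preserved when $D(x)$ is replaced by $-D(-x)$, so we may assume $a\ge0$.

*Case $b\ge0$.* Here interpret $D(0)$ as $D(0^+)$. It suffices to treat the largest subgradient, $q=D(b)$. The function
$$a\mapsto r^2\Pi(c)-\Pi(a)-kaq$$
is nonnegative at $a=0$. Its derivative is $rD(c)-D(a)-kD(b)$, which is nonnegative by concavity. Therefore
$$r^2\Pi(c)\ge\Pi(a)+kaq.$$
Convexity of $\Pi$, together with (12) and $r\ge2$, also gives
$$r\Pi(c)\ge r\Pi(b)+(a-b)q\ge aq.$$
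Add $k(\kappa-1)$ times this inequality to the preceding one. Since $r^2+rk(\kappa-1)=r(1+\eta)$, the result is (13).

*Case $b<0$.* Put $\beta=k|b|$. Then
$$\eta q=-k\kappa|D(b)|\le-kD(|b|)\le-D(\beta).$$
So the right side of (13) is at most $\int_0^a[D(x)-D(\beta)]\,dx$. If $a\le\beta$, this is nonpositive and we are done. If $a>\beta$, subadditivity of the positive concave function $D$ bounds it by
$$\int_\beta^aD(x-\beta)\,dx=\Pi(a-\beta)=\Pi(rc)\le r^2\Pi(c)\le r(1+\eta)\Pi(c).$$

**Combining the inequalities.** The function $\sum_iC_i$ is finite on a neighborhood of $0\in X$. The formula for the conjugate of a sum [26, Theorem 16.4] therefore gives
$$W(\theta)=\min_{p\in\mathbb R^N}\Big\{\Omega(p)+\sum_i\Pi_i(\theta_i-p_i)\Big\},\tag{14}$$
with the minimum attained.

Let $p$ and $p'$ be minimizers for $\theta$ and $w$, and let $q=q(\theta)$. Equality of (3) and (14) forces equality in each Fenchel inequality. Thus $q\in\partial\Omega(p)$ and $q_i\in\partial\Pi_i(\theta_i-p_i)$.

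Set $p''=rp'-kp$. Apply (13) to $\Omega$ with $(a,b,c)=(p'',p,p')$, and to each $\Pi_i$ with
$$(a,b,c)=(v_i-p''_i,\ \theta_i-p_i,\ w_i-p'_i).$$
The sum of these inequalities is
$$r(1+\eta)W(w)\ge\Omega(p'')+\sum_i\Pi_i(v_i-p_i'')+\eta\,v\cdot q.$$
By (14), the right side is at least $W(v)+\eta\,v\cdot q$. ∎

## Appendix E: Proof of Theorem 2 and Corollary 1

Fix the utilities and the bids. Write $G=G(q(\theta))$ and $J=\sum_i[u_i(v_i,\theta_{-i})-u_i(\theta)]$. By (4),
$$\sum_iu_i(\theta)=G-W(\theta)+\frac1r\sum_i\big[W(\theta)-W_{-i}(\theta)\big].$$
Subtract this from the sum of (11) over $i$, and apply (6):
$$J\ge\frac1r\sum_i\big[W(v_i,\theta_{-i})-W(\theta)\big]+W(\theta)-G\ \ge\ W(w)-G.$$
By (2), $v\cdot q(\theta)\ge G$. Lemma 3 then gives $r(1+\eta)(G+J)\ge W(v)+\eta G$, that is,
$$\big(r+(r-1)\eta\big)G+r(1+\eta)J\ge W(v).\tag{15}$$
Taking expectations and using (7) proves Theorem 2.

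For the corollary, note that $X\cap\{q_k=0\}$ inherits Assumptions 1 and 3. The surplus paid to $k$ is nonnegative and independent of $\theta_k$. It therefore preserves the nonnegativity of truthful payoffs and cancels from the regret. So (15) holds for each draw of $k$, with $W_{-k}(v)$ on the right. Average over $k$. By (5), the average of $W_{-k}(v)$ is at least $(1-r/N)W(v)$, and (7) completes the proof. ∎

## Appendix F: Proof of Theorem 3

Let $\zeta=(1,\dots,1,-(r-1))\in\mathbb R^r$ and $X=\{x\zeta:|x|\le\kappa\}$. Give prosumer $i$ the step curve with limits $\zeta_i\cdot[-1,\kappa]$ and the utility $v_iq_i$. Assumptions 1–3 hold, and the feasible trades are $x\zeta$ with $x\in[-1,\kappa]$.

Suppose, for a contradiction, that for every $n$ some admissible mechanism has $\mathbb E[G-\rho\,\mathrm{OPT}]\ge0$ at all coarse equilibria. We turn this guarantee into a pointwise inequality with multipliers. We then pass to a limit that depends only on the sum of the types, show that the multipliers stay finite, and add up $r+1$ instances of the inequality.

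**Step 1: A pointwise inequality.** Let $u_i(a;m)$ be the expected payoff of value $a$ at the message profile $m$. A distribution of $(v,m)$ is a coarse equilibrium exactly when all the continuous functions
$$\mathbf 1[v_i=a]\,\big(u_i(a;m_i',m_{-i})-u_i(a;m)\big),$$
indexed by $(i,a,m_i')$, have nonpositive expectation.

No distribution satisfies these constraints together with $\mathbb E[G-\rho\,\mathrm{OPT}+1]\le0$. The distributions form a weakly compact set, so finitely many of the functions, say $\varphi_1,\dots,\varphi_K$, already make the system infeasible. The vectors
$$\big(\mathbb E[G-\rho\,\mathrm{OPT}+1],\ \mathbb E\varphi_1,\dots,\mathbb E\varphi_K\big)$$
thus form a compact convex set disjoint from the nonpositive orthant.

By separation, some linear functional with nonnegative coefficients is strictly positive on this set. By compactness, we may make its first coefficient positive, and then normalize that coefficient to one. Evaluate the functional at point masses and group its terms by $(i,a)$. This gives weights $\alpha_i(a)\ge0$ and mixed messages $\sigma_i(a)$ such that, for all $v$ and $m$,
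$$G(v,m)+\sum_i\alpha_i(v_i)\big[u_i(v_i;\sigma_i(v_i),m_{-i})-u_i(v_i;m)\big]\ge\rho\,\mathrm{OPT}(v)-1.\tag{16}$$
If $\alpha_i(a)=0$, choose $\sigma_i(a)$ arbitrarily.

Now let $i$ send its loss-free message and let every $j\ne i$ independently send $\sigma_j(v_j)$. The brackets with $j\ne i$ have expectation zero. Since $G\le\mathrm{OPT}$, we obtain
$$\alpha_i(v_i)\,u_i(v_i;\sigma(v))\ge-\mathrm{OPT}(v)-1.\tag{17}$$

**Step 2: Making the weights nearly constant.** Fix an integer $M$, and color each value $a$ by the vector
$$\big(\lfloor M\alpha_i(a)/(1+\alpha_i(a))\rfloor\big)_{i\le r}.$$
Van der Waerden's theorem [27] states that, for a fixed number of colors and $n$ large enough, $\{1,\dots,n\}$ contains a monochromatic arithmetic progression of any prescribed length. Choose $n$ and such a progression $\{a_0+hj:|j|\le(r-1)rM\}$.

Restrict attention to the values $v_i=a_0+(r-1)h\,y_i/\zeta_i$, indexed by integer types $|y_i|\le rM$. Absorb the term $a_0\zeta_ix$ into the payment of $i$, which leaves the total payment unchanged. Measure money in units of $(r-1)h\ge1$. Type $y_i$ then has utility $y_ix$. With $Y=\sum_iy_i$, the first best is
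$$\omega(Y)=\max\{\kappa Y,-Y\}.$$

For a type profile $\theta$, let $x(\theta)$ and $U_i(\theta)$ be the expected trade and payoffs when these types play $\sigma$. Define
$$R_i(y_i,\theta)=U_i(y_i,\theta_{-i})-U_i(\theta)-(y_i-\theta_i)x(\theta).$$
Averaging (16) over the messages sent by the types $\theta$ gives
$$Yx(\theta)+\sum_i\alpha_i(y_i)R_i(y_i,\theta)\ge\rho\,\omega(Y)-1.\tag{18}$$
Inequality (17) and the absence of a deficit give
$$\alpha_i(y_i)U_i(y)\ge-\omega(Y)-1,\qquad\sum_iU_i(y)\le Yx(y).\tag{19}$$
Let $M\to\infty$ along a subsequence on which each $\alpha_i$ converges, uniformly over the types, to a constant $\bar\alpha_i\in[0,\infty]$.

**Step 3: The limiting weights are positive.** Put $\tau=\lceil2/\rho\rceil$. Taking $\theta=y$ in (18) shows that
$$x(y)\ge\rho/2\ \text{ if }Y=\tau,\qquad x(y)\le-\rho/2\ \text{ if }Y=-\tau.\tag{20}$$

Fix an integer $T$ with $\rho(T-\tau)>\kappa\tau+2$, and let $M$ be large. Let $y^0$ and $y^T$ be profiles that differ only in that $i$ has type $0$ or $T$. Put $A=R_i(0,y^T)$ and $A'=R_i(T,y^0)$. Then
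$$A+A'=T\,[x(y^T)-x(y^0)]\le T(1+\kappa).$$

Suppose $\alpha_i(0)\le\alpha_i(T)$, and let the other types sum to $\tau-T$. Apply (18) with $(y,\theta)=(y^0,y^T)$ and with $(y^T,y^0)$. Using (20), we get
$$\alpha_i(0)A\ge\rho(T-\tau)-1>0,\qquad\alpha_i(T)A'\ge-\kappa\tau-1.$$
Hence
$$\alpha_i(T)\,T(1+\kappa)\ge\rho(T-\tau)-\kappa\tau-2>0.$$

If instead $\alpha_i(0)>\alpha_i(T)$, let the other types sum to $-\tau$. The same two applications give $\alpha_i(T)A'\ge\rho(T-\tau)-1$ and $\alpha_i(0)A\ge-\kappa\tau-1$. So the displayed bound holds for $\alpha_i(0)$. The bound does not depend on $M$, and therefore $\bar\alpha_i>0$.

**Step 4: Averaging.** By Step 3 and (19), $|U_i(y)|$ is at most a constant times $1+|Y|$, uniformly for large $M$.

For each integer $Y$, average $x$ and $U_i$ over the profiles with sum $Y$ and $|y_1|,\dots,|y_{r-1}|\le M$. Along a diagonal subsequence these averages converge for every $Y$. Call the limits $\bar x(Y)\in[-1,\kappa]$ and $\bar U_i(Y)$, and put
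$$\bar R_i(\delta,\Theta)=\bar U_i(\Theta+\delta)-\bar U_i(\Theta)-\delta\,\bar x(\Theta).$$

Fix integers $\Theta,\delta_1,\dots,\delta_r$, with $\delta_i=0$ whenever $\bar\alpha_i=\infty$. Average (18) over the profiles $\theta$ with sum $\Theta$, taking $y=\theta+\delta$. A fixed shift changes a vanishing fraction of the averaging set. With $Y=\Theta+\sum_i\delta_i$, the limit is
$$Y\bar x(\Theta)+\sum_{i:\,\delta_i\ne0}\bar\alpha_i\bar R_i(\delta_i,\Theta)\ge\rho\,\omega(Y)-1.\tag{21}$$

If $\bar\alpha_i=\infty$, shift only coordinate $i$ and divide (18) by $\alpha_i(y_i)$ before averaging. This gives
$$\bar R_i(\delta,\Theta)\ge0\quad\text{for all integers }\delta,\Theta.\tag{22}$$
Finally, (19) and (20) give $\sum_i\bar U_i(Y)\le Y\bar x(Y)$ and $\bar x(-\tau)<0<\bar x(\tau)$.

**Step 5: The limiting weights are finite.** We first claim that every $i$ satisfies
$$\liminf_{Y\to+\infty}\bar U_i(Y)/Y>0.\tag{23}$$
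If $\bar\alpha_i=\infty$, this follows from (22) with $\Theta=\tau$.

Otherwise, use (21) with $\Theta=\pm\tau$, shifting only coordinate $i$. As $Y\to+\infty$,
$$(1-\bar\alpha_i)\,Y\bar x(\pm\tau)+\bar\alpha_i\bar U_i(Y)\ge\rho\kappa Y-O(1).$$
Since $\bar x(\tau)$ and $\bar x(-\tau)$ have opposite signs, a convex combination of the two inequalities cancels the first term. This proves (23).

Now suppose $\bar\alpha_j=\infty$ for some $j$. By (22), $\liminf_{Y\to+\infty}\bar U_j(Y)/Y\ge\sup\bar x$. Adding (23) for the other prosumers contradicts $\sum_i\bar U_i(Y)\le Y\bar x(Y)$. So all the weights are finite, and (21) holds without restriction.

**Step 6: Summing $r+1$ inequalities.** Choose integers $\Delta_k\to\infty$ such that $\Delta_{k-1}/\Delta_k\to0$ and $\bar x(-\Delta_k)$ converges. Call the limit $-c$, so that $c\le1$. Write $\Delta=\Delta_k$, $\Delta'=\Delta_{k-1}$ and $g=\Delta-\Delta'$.

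Apply (21) once with $\Theta=-\Delta$ and $\delta_1=\dots=\delta_r=g$. Then apply it once for each $i$, with $\Theta=-\Delta'$, $\delta_i=-g$ and no other shift. In the sum, the terms $\bar U_i$ cancel:
$$\bar R_i(g,-\Delta)+\bar R_i(-g,-\Delta')=g\,[\bar x(-\Delta')-\bar x(-\Delta)]=o(\Delta).$$
Since the weights are finite, the sum reads
$$(rg-\Delta)\,\bar x(-\Delta)-r\Delta\,\bar x(-\Delta')+o(\Delta)\ \ge\ \rho\big[\kappa(rg-\Delta)+r\Delta\big].$$
Divide by $\Delta$ and let $k\to\infty$. The left side tends to $-(r-1)c+rc=c$, so
$$1\ge c\ge\rho\,\big(r+(r-1)\kappa\big).$$
This contradicts the choice of $\rho$. ∎
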